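\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nhat}{\widehat{N}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\noindent{\Large\bf Stable near-cliques of combinatorial\\[2pt] threshold-linear networks}

\medskip
\noindent Claude. Autonomous unpublished manuscript

\bigskip
\noindent{\bf Abstract.}
A combinatorial threshold-linear network (CTLN) is a recurrent network specified by a directed graph and two parameters, $\varepsilon$ and $\delta$. Its stable motifs are the subgraphs that, taken on their own, have a stable fixed point with every node active. Curto, Geneson, and Morrison proved that a graph one node away from being a clique is never a stable motif. We determine exactly how far this theorem extends. Define the \emph{deficiency} of a graph to be the least number of nodes whose removal leaves a clique. For every legal choice of parameters and every $k\geq1$, we prove that a stable motif of deficiency $k$ exists if and only if either $k\geq3$, or $k=2$ and $\delta<3\varepsilon$. Thus three neurons added to a suitable clique can violate the target-free clique conjecture, however strong the inhibition. Among graphs that are unions of two cliques, the exact condition is instead $\delta<(2k-1)\varepsilon$. We also obtain, for all legal parameters, nested stable supports that differ in exactly two neurons. Our graphs depend on the parameters, and the networks can be taken nondegenerate on an open dense subset of each parameter range.

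\tableofcontents

\section{Introduction}

In an attractor neural network, a memory is stored as a stable fixed point, and the simplest circuit that holds one is a clique of mutually connected neurons. For combinatorial threshold-linear networks, cliques were conjectured to be the only such circuits \cite{MDIC,CGM24}. The conjecture is now known to be false \cite{G26}. One piece of the evidence for it, however, says that cliques are isolated among stable circuits: a clique with one extra, imperfectly connected neuron is never stable \cite{CGM24}. How many extra neurons does it take? Does the number grow as inhibition gets stronger?

We answer both questions for all legal parameters. The number is two if $\delta<3\varepsilon$, and three otherwise. We first recall the model and what is known about it.

\subsection{CTLNs and stable motifs}\label{sec:model}

Let $G$ be a simple directed graph on $[n]=\{1,\ldots,n\}$. The CTLN with graph $G$ is the system
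\[
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^nW_{ij}x_j+\theta\Big]_+,
\qquad
W_{ij}=\begin{cases}0&\text{if }i=j,\\-1+\varepsilon&\text{if }j\to i,\\-1-\delta&\text{otherwise,}\end{cases}
\]
where $[y]_+=\max\{y,0\}$ and $\theta>0$. The parameters are \emph{legal} if $\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$. In particular, legal parameters have $\varepsilon<1$ and $\varepsilon<\delta$. The \emph{standard} parameters are $\varepsilon=1/4$ and $\delta=1/2$.

Write $W_\sigma$ for the principal submatrix on $\sigma\subseteq[n]$, and $\one$ for an all-ones vector. As in \cite{CGM24}, the set $\sigma$, or the subgraph it induces, is a \emph{stable motif} if every eigenvalue of $I-W_\sigma$ has positive real part and $(I-W_\sigma)^{-1}\one>0$. Consider the point that equals $\theta(I-W_\sigma)^{-1}\one$ on $\sigma$ and zero elsewhere. We say that $\sigma$ \emph{supports a stable fixed point} if it is a stable motif and every node outside $\sigma$ receives strictly negative total input at this point. The point is then exponentially stable.

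A CTLN is \emph{nondegenerate} if every matrix $I-W_\sigma$ is nonsingular, and stays so when any one column is replaced by $\one$. For such networks the definition above is the usual one \cite{CGM24,G26}. We do not assume nondegeneracy unless we say so; see Remark~\ref{rem:nondeg}.

\paragraph{Graph theory terminology.}
A \emph{clique} is a set of nodes any two of which are joined in both directions. It is \emph{target-free} if no outside node receives an edge from all of its nodes. The \emph{deficiency} of a graph is its number of nodes minus the size of its largest clique. Deficiency cannot increase on passing to an induced subgraph. A graph is a \emph{union of two cliques} if its nodes can be partitioned into two cliques; the edges between the two parts are arbitrary.

\subsection{Earlier results: near-cliques and counterexamples}

Target-free cliques always support stable fixed points, and the \emph{target-free clique conjecture} asserted that nothing else does. It holds for symmetric graphs \cite{CM16}, for oriented graphs \cite{MDIC}, and for supports of size at most four \cite{CGM24}. Our starting point is the following result.

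\begin{theorem}[{\cite[Theorem 1.8]{CGM24}}]\label{thm:CGM}
In a nondegenerate CTLN with legal parameters, no stable motif has deficiency one.
\end{theorem}

Geneson \cite{G26} disproved the conjecture with a graph on six nodes, which is a stable motif when $\delta=29\varepsilon/25$ and $\varepsilon$ is small. This graph has deficiency three. Writing $q=\delta(1-\varepsilon)/\varepsilon$, he also showed that the conjecture holds on $n\geq3$ nodes when $q\geq n-2$. Liu \cite{L1} constructed counterexamples for every $q>1$, again with $\varepsilon$ sufficiently small, and later reduced their size to $e^{O(\sqrt q)}$ \cite{L2}. The graphs in Liu's families contain more than $q/2$ disjoint pairs of nodes that are not joined in both directions, so their deficiency tends to infinity with $q$. These constructions leave open the possibility that strong inhibition rules out every fixed positive deficiency.

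\subsection{Summary of main results}

Our main theorem lists all the deficiencies that occur, at every legal choice of parameters.

\begin{theorem}\label{thm:main}
Let $\varepsilon,\delta$ be legal and let $k\geq1$. There is a stable motif of deficiency $k$ for these parameters if and only if
\[
k\geq3,\qquad\text{or}\qquad k=2\ \text{ and }\ \delta<3\varepsilon .
\]
\end{theorem}

So Theorem~\ref{thm:CGM} can be improved by exactly one node when $\delta\geq3\varepsilon$, and not at all when $\delta<3\varepsilon$. The improvement gives a new case of the conjecture, under a parameter condition that does not involve the size of the network.

\begin{corollary}\label{cor:conj}
Suppose that $G$ has $n$ nodes and contains a clique of size $n-2$. In any nondegenerate CTLN with graph $G$ and legal parameters satisfying $\delta\geq3\varepsilon$, the supports of the stable fixed points are exactly the target-free cliques.
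\end{corollary}

In our examples with $k\geq3$, only one edge is missing among the $k$ extra nodes. If the extra nodes are required to form a clique, the answer changes: their number must then grow linearly with $\delta/\varepsilon$.

\begin{theorem}\label{thm:two}
Let $\varepsilon,\delta$ be legal and let $k\geq1$. There is a stable motif of deficiency $k$ that is a union of two cliques if and only if $\delta<(2k-1)\varepsilon$.
\end{theorem}

The proof of Theorem~\ref{thm:CGM} in \cite{CGM24} uses the alternation lemma \cite[Lemma 3]{CGM19}, which implies that nested stable supports of a nondegenerate network differ in at least two neurons. Geneson \cite{G25} showed that a difference of two occurs in competitive threshold-linear networks with unrestricted weights. Our constructions attain it in CTLNs.

\begin{theorem}\label{thm:nested}
For all legal $\varepsilon,\delta$, there is a CTLN with stable fixed points supported on sets $\tau\subset\sigma$ with $|\sigma\setminus\tau|=2$. One can take $\tau$ to be a clique if and only if $\delta<3\varepsilon$.
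\end{theorem}

\begin{remark}[nondegeneracy]\label{rem:nondeg}
For a fixed graph, being a stable motif and supporting a stable fixed point are open conditions on $(\varepsilon,\delta)$. The determinants in the definition of nondegeneracy are polynomials in $(\varepsilon,\delta)$, and none is identically zero because $W=0$ at $(1,-1)$. Hence each existence statement above holds with a nondegenerate network on an open dense subset of its parameter range. At the standard parameters every CTLN is nondegenerate, since $4(I-W)$ is an integer matrix congruent to $I$ modulo $3$. Similar arguments appear in \cite{G26,L1}.
\end{remark}

\subsection{A stable near-clique at the standard parameters}\label{sec:example}

The standard parameters satisfy $\delta<3\varepsilon$, and here is an explicit example for them. Take a clique on $998$ nodes, divided into sets $K_1,K_2,K_0$ of sizes $22$, $590$, $386$. Add two nodes $1$ and $2$, with all possible edges except the following:
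\begin{itemize}
\item node $1$ sends no edge to $K_1\cup K_2$, and node $2$ sends no edge to $K_2$;
\item node $1$ receives no edge from $15$ chosen nodes of $K_1$;
\item node $2$ receives no edge from $K_1$, or from one chosen node of $K_2$.
\end{itemize}
On vectors that are constant on the classes $\{1\},\{2\},K_1,K_2,K_0$, the matrix $4(I-W)$ acts as
\[
B=\begin{pmatrix}
4&3&111&1770&1158\\
3&4&132&1773&1158\\
6&3&67&1770&1158\\
6&6&66&1771&1158\\
3&3&66&1770&1159
\end{pmatrix},
\qquad
B\begin{pmatrix}352\\4\\16\\4\\1072\end{pmatrix}=1251652\cdot\one .
\]
The range of $4(I-W)-I$ consists of such vectors, so all other eigenvalues equal $1$. We have
\[
\det(sI+B)=s^5+3005s^4+706s^3+167401s^2+14381s+1251652 .
\]
At $s=i\omega$ this equals $f_0(\omega^2)+i\omega f_1(\omega^2)$, where
\[
f_0(x)=3005x^2-167401x+1251652,\qquad f_1(x)=x^2-706x+14381 .
\]
The roots of $f_0$ lie in $(0,10)$ and $(30,50)$, and those of $f_1$ lie in $(10,30)$ and $(50,\infty)$. They are positive and interlace, so by the Hermite--Biehler theorem \cite{Gant} all roots of $\det(sI+B)$ have negative real part. The graph is therefore a stable motif. It has one stable fixed point on all $1000$ nodes, and another on the target-free clique of size $998$.

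\subsection{Discussion}

Our constructions build on two ideas of Liu \cite{L1}. The first is to add many nodes that send edges to every other node, which changes the relevant matrix by a term of rank one. The second is to separate scales, so that the eigenvalues form conjugate pairs with very different frequencies. Liu makes $2k$ eigenvalues share a trace of $-1$ equally, which forces $k$ to grow with the inhibition, and the same arithmetic lies behind the factor $2k-1$ in Theorem~\ref{thm:two}. For Theorem~\ref{thm:main} we make the trace itself small, and find a wiring of three nodes for which every real part is then small as well. The obstruction in Theorem~\ref{thm:two} shows that a small trace alone is not enough.

The theorem cited as Theorem~\ref{thm:CGM} also excludes \emph{directed cliques} other than cliques, that is, graphs whose nodes can be ordered so that $i\to j$ whenever $i<j$. That part cannot be extended by even one node, since deleting one node from the graphs of \cite{L1} leaves a directed clique.

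By the bound of \cite{G26}, no fixed non-clique is a stable motif for all legal parameters, so our graphs must depend on $\varepsilon$ and $\delta$. We have not tried to make them small.

\medskip
\noindent{\bf Question.} How fast does the size of the smallest stable motif of deficiency three grow with $\delta/\varepsilon$?

\medskip
Section~\ref{sec:prelim} rewrites the conditions for a stable motif in terms of missing edges. Section~\ref{sec:designs} reduces the construction of stable near-cliques to linear algebra in dimension $k$. Section~\ref{sec:two} proves Theorem~\ref{thm:two}. Section~\ref{sec:def2} rules out deficiency two for $\delta\geq3\varepsilon$, and Section~\ref{sec:three} completes the proof of Theorem~\ref{thm:main}. Theorem~\ref{thm:nested} is proved in Section~\ref{sec:nested}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Missing edges and stability}

Fix legal parameters and put
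\[
\eta=\frac{\varepsilon}{\varepsilon+\delta}\in\Big(0,\frac12\Big),\qquad
\gamma=\frac{1-\varepsilon}{\varepsilon+\delta}>0 .
\]
The condition $\delta<(2k-1)\varepsilon$ is equivalent to $2k\eta>1$.

We say that $i$ \emph{misses} $j$ if $i\neq j$ and $j\not\to i$. Let $N_{ij}=1$ if $i$ misses $j$, and $N_{ij}=0$ otherwise. Let $d_i=(N\one)_i$ be the number of nodes that $i$ misses. Then
\[
I-W=(\varepsilon+\delta)(\eta I+M),\qquad M=N+\gamma\one\one\T .
\]
The matrix $M$ is positive. Let $\Lambda$ be its Perron eigenvalue and $\pi>0$ its left Perron vector, normalized by $\pi\T\one=1$. Thus
\begin{equation}\label{eq:pi}
\Lambda\pi\T=\pi\T N+\gamma\one\T .
\end{equation}
Define $\Nhat=N-\one\pi\T N$. The positivity condition (i) and part (b) of the next lemma are from \cite{G26}.

\begin{lemma}\label{lem:basic}
A graph is a stable motif if and only if
\begin{itemize}
\item[(i)] there is a vector $y>0$ with $(\eta I+N)y=\one$, and
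\item[(ii)] every eigenvalue of $\Nhat$ has real part greater than $-\eta$.
\end{itemize}
In this case the following hold.
\begin{itemize}
\item[(a)] $\det(\eta I+N)>0$.
\item[(b)] If some node misses $j$, then $d_j\geq1$.
\item[(c)] In a larger graph, the motif supports a stable fixed point if and only if each outside node $i$ satisfies $\sum_jN_{ij}y_j>1$, the sum being over the nodes of the motif.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:pi}, $\Nhat=M-\Lambda\one\pi\T$. So $M$ and $\Nhat$ agree on the invariant hyperplane $\ker\pi\T$, and they act on the quotient as $\Lambda>0$ and $0$ respectively. Hence (ii) is equivalent to the eigenvalue condition on $I-W$.

If $(\eta I+M)x=\one$ with $x>0$, then $(\eta I+N)x$ is positive and is a multiple of $\one$, so rescaling $x$ gives (i). Conversely, (i) gives $(\eta I+M)y=(1+\gamma\one\T y)\one$. This proves the equivalence.

Part (a) follows from the factorization $\eta I+M=(\eta I+N)(I+\gamma y\one\T)$, whose last factor has determinant $1+\gamma\one\T y>0$. For (b), if $i$ misses $j$, then row $i$ of (i) gives $y_j<1$, whereas $d_j=0$ would give $y_j=1/\eta$. For (c), the fixed point is $cy$, where $(\varepsilon+\delta)c(1+\gamma\one\T y)=\theta$. The total input to an outside node $i$ is then $(\varepsilon+\delta)c\,(1-\sum_jN_{ij}y_j)$.
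\end{proof}

\subsection{A technique for ruling out near-cliques}

Define
\[
\chi(z)=\det(I-zN),\quad P(z)=\det(I-z\Nhat),\quad
p_i(z)=\big(\adj(I-zN)\one\big)_i,\quad w_j=\pi\T N^j\one .
\]
The formula for the determinant of a rank-one perturbation gives
\[
P(z)=\chi(z)\big(1+z\pi\T N(I-zN)^{-1}\one\big)=\chi(z)\,\pi\T(I-zN)^{-1}\one .
\]
Consequently
\begin{equation}\label{eq:P}
P(z)=\sum_i\pi_ip_i(z)=\chi(z)\sum_{j\geq0}w_jz^j,
\qquad
p_i(z)=\chi(z)+z\sum_jN_{ij}p_j(z).
\end{equation}
The series converges when $|z|\rho<1$, where $\rho$ is the spectral radius of $N$. The point of working with $P$ is that its degree is bounded in terms of the deficiency, however large the graph is.

\begin{lemma}\label{lem:poly}
A stable motif of deficiency $k\geq1$ has the following properties.
\begin{itemize}
\item[(a)] $P(z)=\prod_{l=1}^{2k}(1-\mu_lz)$, where $\re\mu_l>-\eta$ for all $l$.
\item[(b)] $0<w_1\leq w_2\leq\cdots$, and $\rho\geq1$.
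\item[(c)] $p_i(-1/\eta)>0$ for every node $i$.
\end{itemize}
\end{lemma}

\begin{proof}
The nonzero entries of $N$ are covered by $k$ rows and $k$ columns. So $\Nhat=(I-\one\pi\T)N$ has rank at most $2k$. Taking the $\mu_l$ to be its nonzero eigenvalues, padded with zeros, gives (a).

We have $w_1>0$ because $N\neq0$. Lemma~\ref{lem:basic}(b) gives $N^2\one\geq N\one$, and so $w_{j+1}\geq w_j$ for $j\geq1$. In particular $N^j$ does not tend to zero, which proves (b). Finally, $p_i(-1/\eta)=\eta\,\chi(-1/\eta)\,y_i$, which is positive by Lemma~\ref{lem:basic}(a).
\end{proof}

\section{Building stable near-cliques}\label{sec:designs}

We consider graphs made of a clique and $k$ further nodes $1,\ldots,k$, which we call \emph{hubs}. The \emph{type} of a node in the clique is the set of hubs that it misses. We write $e_1,\ldots,e_k$ for the standard basis of $\RR^k$.

\begin{definition}
A \emph{design} on $k$ hubs consists of
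\begin{itemize}
\item a $k\times k$ zero-one matrix $A$ with zero diagonal;
\item sets $T_1,\ldots,T_k\subseteq[k]$ whose indicator vectors are the rows of an invertible matrix $R$;
\item a vector $\nu\in\RR^k$ with $\nu\geq0$ and $\one\T\nu\leq1$;
\item a real $k\times k$ matrix $V\geq0$.
\end{itemize}
\end{definition}

A design is turned into a graph as follows. For each positive integer $m$, choose a nonnegative integer matrix $D=mV+O(1)$. Hub $h$ misses hub $h'$ exactly when $A_{hh'}=1$. The clique consists of \emph{groups} $K_1,\ldots,K_k$ and a \emph{reservoir}. The group $K_j$ is any set of at least $\max_hD_{hj}$ nodes, all of type $T_j$, and hub $h$ misses exactly $D_{hj}$ of them. The reservoir has $\ell$ nodes, none of which is missed by any node. Of these, $\lfloor\nu_j\ell\rfloor$ have type $T_j$ for each $j$, and the rest have type $\emptyset$.

With a design we associate
\begin{equation}\label{eq:design}
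\alpha=R\T\nu,\quad L=R-\one\alpha\T,\quad F=\one\alpha\T-A,\quad
y^0=R^{-1}\one,\quad b=\one-(\eta I+A)y^0 .
\end{equation}
We call the design \emph{good} if it satisfies two conditions, one for positivity and one for stability.
\begin{itemize}
\item[(P)] $y^0\geq0$, and there is a vector $\xi>0$ such that $V\xi=b$ and $(R^{-1}\xi)_h<0$ whenever $y^0_h=0$.
\item[(S)] $-VL=Q\diag(\omega_1^2,\ldots,\omega_k^2)Q^{-1}$ for a real matrix $Q$ and distinct $\omega_j>0$, and every diagonal entry of $Q^{-1}FQ$ is less than $2\eta$.
\end{itemize}

\begin{proposition}\label{prop:realize}
Fix a good design. If $m$ is sufficiently large, and $\ell$ is sufficiently large once the groups have been chosen, then the resulting graph is a stable motif of deficiency $k$. The vector $y$ of Lemma~\ref{lem:basic} takes a value on $K_j$ that is independent of $\ell$ and equals $(\xi_j+o(1))/m$ as $m\to\infty$. The clique formed by the groups and the reservoir is target-free.
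\end{proposition}

\begin{proof}
Note that $V$ is invertible, by (S).

\emph{Positivity.} We look for a solution of $(\eta I+N)y=\one$ that equals some $y_H\in\RR^k$ on the hubs, $\zeta_j/m$ on all nodes of type $T_j$, and $1/\eta$ on nodes of type $\emptyset$. The equations are
\[
\frac{\eta}{m}\zeta+Ry_H=\one,\qquad(\eta I+A)y_H+\frac1mD\zeta=\one .
\]
They are equivalent to
\[
y_H=y^0-\frac\eta mR^{-1}\zeta,\qquad
\Big(\frac1mD-\frac\eta m(\eta I+A)R^{-1}\Big)\zeta=b .
\]
For large $m$ there is a solution, and $\zeta\to V^{-1}b=\xi$. By (P), both $\zeta$ and $y_H$ are then positive for large $m$.

\emph{The limit $\ell\to\infty$.} Fix $m$ and the groups. Summing the entries of \eqref{eq:pi} gives $\Lambda\geq\gamma n$, and so $\pi_i\leq(1+\gamma)/(\gamma n)$ for every $i$. The total $\pi$-weight of the reservoir therefore tends to $1$. Reservoir nodes have zero columns in $N$, so by \eqref{eq:pi} they all have the same weight. Hence $\pi\T N$ tends to $\alpha\T$ on the hubs and to zero on the groups.

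Reservoir nodes also have zero columns in $\Nhat$. So the nonzero eigenvalues of $\Nhat$ are eigenvalues of its principal submatrix on the hubs and groups. This submatrix has fixed size and converges to
\[
\begin{pmatrix}-F&X\\Y&0\end{pmatrix}.
\]
Here $X$ is the hub-by-group block of $N$, and the row of $Y$ at a node of $K_j$ is row $j$ of $L$. Thus $XY=DL$, and every nonzero eigenvalue $\lambda$ of the limit satisfies
\begin{equation}\label{eq:quad}
\det(\lambda^2I+\lambda F-DL)=0 .
\end{equation}
By continuity of eigenvalues, it suffices to show that all roots of \eqref{eq:quad} have real part greater than $-\eta$ when $m$ is large.

\emph{The limit $m\to\infty$.} Let $f_j=(Q^{-1}FQ)_{jj}$ and substitute $\lambda=\sqrt m\,z$. After conjugating by $Q$ and dividing by $m^k$, the left side of \eqref{eq:quad} becomes the monic polynomial
\[
\prod_j(z^2+\omega_j^2)+\frac{z}{\sqrt m}\sum_jf_j\prod_{l\neq j}(z^2+\omega_l^2)+O(1/m),
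\]
where the error is coefficientwise. The roots $\pm i\omega_j$ of the first term are simple. So the $2k$ roots of this polynomial are $\pm i\omega_j-f_j/(2\sqrt m)+O(1/m)$. It follows that $\re\lambda\to-f_j/2>-\eta$. By Lemma~\ref{lem:basic}, the graph is a stable motif.

\emph{Deficiency.} Since $V$ has no zero row or column, for large $m$ every hub misses a node of the clique and every group is nonempty. The first fact says that the clique is target-free. Since $\det R\neq0$, there are distinct hubs $h_j\in T_j$. Pairing $h_j$ with a node of $K_j$ gives $k$ disjoint pairs, and every clique omits a node from each pair. So the deficiency is exactly $k$.
\end{proof}

To arrange (S), we give the columns of $V$ very different sizes. That this makes the eigenvalues real and positive is the idea of the Fisher--Fuller theorem \cite{FF}. We need a version that also identifies the eigenvectors.

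\begin{lemma}\label{lem:scales}
Let $L$ and $F$ be real $k\times k$ matrices. Let $\Gamma$ have columns $g_1,\ldots,g_k\in\RR^k$, and let $v_1,\ldots,v_k\in\RR^k$. Suppose that
\begin{itemize}
\item[(1)] $-L\Gamma$ is lower triangular with positive diagonal;
\item[(2)] each $v_j$ is a linear combination of $g_1,\ldots,g_j$ with a positive coefficient on $g_j$;
\item[(3)] every diagonal entry of $\Gamma^{-1}F\Gamma$ is less than $2\eta$.
\end{itemize}
If $V_t$ is a real matrix whose $j$th column is $t^{-j}(v_j+o(1))$ as $t\to\infty$, then $V_t$ satisfies {\rm(S)} for all large $t$.
\end{lemma}

\begin{proof}
By (1), $L$ and $\Gamma$ are invertible. Let $\Delta_t=\diag(t^{-1},\ldots,t^{-k})$. By (2), $V_t\Delta_t^{-1}\to\Gamma U$ for an upper triangular $U$ with positive diagonal. Thus $-LV_t\Delta_t^{-1}\to(-L\Gamma)U$, a product of invertible lower and upper triangular matrices. Gaussian elimination is continuous near such a product. So for large $t$ we can write $-LV_t\Delta_t^{-1}=C_tU_t$, with $C_t\to-L\Gamma$ lower triangular and $U_t\to U$ upper triangular. Put $\Gamma_t=-L^{-1}C_t$. Then $\Gamma_t\to\Gamma$, and
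\[
Z_t:=\Gamma_t^{-1}(-V_tL)\Gamma_t=U_t\Delta_tC_t .
\]
It follows that $t^{\max(i,l)}(Z_t)_{il}$ converges for all $i,l$. For $i=l$ the limit is a positive number $\kappa_i$.

Fix $j$, and multiply row $i$ of $Z_t-xt^{-j}I$ by $t^{\min(i,j)}$. As $t\to\infty$, the result converges, locally uniformly in $x$, to a lower triangular matrix with diagonal
\[
(\kappa_1,\ldots,\kappa_{j-1},\ \kappa_j-x,\ -x,\ldots,-x)
\]
and with $j$th column $(\kappa_j-x)e_j$. The determinant of the limit changes sign at $x=\kappa_j$, and there its kernel is spanned by $e_j$. Hence $Z_t$ has a real eigenvalue $(\kappa_j+o(1))t^{-j}$, with a real eigenvector that tends to $e_j$.

These $k$ eigenvalues are distinct and positive for large $t$, and $-V_tL$ has a matrix of eigenvectors $Q_t\to\Gamma$. Now (3) gives (S).
\end{proof}

\section{Unions of two cliques and proof of Theorem~\ref{thm:two}}\label{sec:two}

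We begin with the obstruction, which compares the values of $P$ at $1/\rho$ and $-1/\rho$.

\begin{proposition}\label{prop:two-no}
If a stable motif of deficiency $k\geq1$ is a union of two cliques, then $2k\eta>1$.
\end{proposition}

\begin{proof}
Changing the signs of the coordinates in one clique conjugates $N$ to $-N$, so $\chi$ is an even polynomial. Let $r=1/\rho$, which lies in $(0,1]$ by Lemma~\ref{lem:poly}(b). Then $\chi>0$ on $[0,r)$, and $\chi(r)=0$ by the Perron--Frobenius theorem. For $|z|<r$, equation \eqref{eq:P} gives
\[
z+(1-z)\frac{P(z)}{\chi(z)}=1+w_1z+\sum_{j\geq2}(w_j-w_{j-1})z^j .
\]
All coefficients on the right are nonnegative. So for $0<z<r$, the value at $z$ is at least the value at $-z$. Multiplying this inequality by $\chi(z)=\chi(-z)$ and letting $z\to r$, we obtain
\begin{equation}\label{eq:reflect}
(1-r)P(r)\geq(1+r)P(-r).
\end{equation}

Take $\mu_1,\ldots,\mu_{2k}$ as in Lemma~\ref{lem:poly}(a). The numbers $1+\mu_lr$ have positive real part, and the nonreal ones come in conjugate pairs. Hence $P(-r)>0$, and \eqref{eq:reflect} forces $r<1$. Moreover,
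\[
\frac{|1-\mu_lr|}{|1+\mu_lr|}<\frac{1+\eta r}{1-\eta r}.
\]
Indeed, the left side is at most $1$ if $\re\mu_l\geq0$, and at most $(1-r\re\mu_l)/(1+r\re\mu_l)$ otherwise. Therefore
\[
\frac{1+r}{1-r}\leq\frac{P(r)}{P(-r)}<\Big(\frac{1+\eta r}{1-\eta r}\Big)^{2k}.
\]
Taking logarithms and using the convexity of $\artanh$ on $[0,1)$, we get
\[
\artanh r<2k\artanh(\eta r)\leq2k\eta\artanh r .
\]
Thus $2k\eta>1$.
\end{proof}

Every graph of deficiency one is a union of two cliques, and $2\eta<1$. So this proposition contains Theorem~\ref{thm:CGM}, with no nondegeneracy assumption. We now show that it is sharp for every $k\geq2$.

\begin{proposition}\label{prop:two-yes}
If $2k\eta>1$, then there is a good design on $k$ hubs with $A=0$.
\end{proposition}

\begin{proof}
Since $\eta<1/2$, we have $k\geq2$, and $c=1/(k(1-\eta))$ lies in $(0,1)$. Choose $r\in(0,1)$ with
\[
\frac{1-r}{1-r+r\eta}=c .
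\]
Take $A=0$, $T_1=\{1\}$, and $T_j=\{1,j\}$ for $j\geq2$. For a small $\beta\in(0,1/2)$, let $\nu=(1-\beta-r\beta)e_1+\beta e_k$. In the notation of \eqref{eq:design},
\[
\alpha=(1-r\beta)e_1+\beta e_k,\qquad y^0=e_1,\qquad b=\one-\eta e_1,\qquad F=\one\alpha\T,
\]
\[
(Lx)_1=\beta(rx_1-x_k),\qquad(Lx)_j=(Lx)_1+x_j\quad(j\geq2).
\]
The vector $u=e_1+re_k$ satisfies $Lu=re_k$ and $\alpha\T u=1$. Define
\[
g_1=b,\qquad g_j=-e_j-\frac{u}{k(1-c)}\quad(1<j<k),\qquad g_k=-u .
\]
We have $(Lb)_1=-\beta(1-r+r\eta)<0$, and $Le_j=e_j$ for $1<j<k$. So condition (1) of Lemma~\ref{lem:scales} holds.

Write $\one=\sum_j\phi_jg_j$. The $j$th diagonal entry of $\Gamma^{-1}F\Gamma$ is then $f_j=\phi_j\,\alpha\T g_j$. Applying the first row of $L$ gives $\phi_1=(L\one)_1/(Lb)_1=c$. For $1<j<k$, comparing $j$th coordinates gives $\phi_j=-(1-c)$, and hence $f_j=1/k$. As $\beta\to0$,
\[
f_1=c\,\alpha\T b\to c(1-\eta)=\frac1k,\qquad\sum_jf_j=\Tr F=\alpha\T\one\to1 .
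\]
So $f_k\to1/k$ as well. Since $1/k<2\eta$, we can fix $\beta$ so that condition (3) holds.

Let $v_1=b$. For $j\geq2$ let $v_j=g_j+Cb$, where $C$ is large enough that $v_j>0$. Condition (2) is clear. Let $V_t$ have $j$th column $t^{-j}v_j$ for $j\geq2$, and first column
\[
t^{-1}\Big(b-\sum_{j\geq2}t^{-j}v_j\Big).
\]
For large $t$, this matrix is positive and satisfies (S) by Lemma~\ref{lem:scales}. The vector $\xi=(t,1,\ldots,1)\T$ has $V_t\xi=b$, and $(R^{-1}\xi)_h=\xi_h-\xi_1<0$ for $h\geq2$. So (P) holds too.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:two}}]
Recall that $\delta<(2k-1)\varepsilon$ is equivalent to $2k\eta>1$. This condition is necessary by Proposition~\ref{prop:two-no}. It is sufficient by Propositions~\ref{prop:two-yes} and~\ref{prop:realize}, since the hubs form a clique when $A=0$.
\end{proof}

\section{Graphs of deficiency two under strong inhibition}\label{sec:def2}

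For two hubs, the bound of Proposition~\ref{prop:two-no} holds however the hubs are connected to each other.

\begin{proposition}\label{prop:def2}
If $\delta\geq3\varepsilon$, then no stable motif has deficiency two.
\end{proposition}

\begin{proof}
We have $\eta\leq1/4$. Suppose there is such a motif, with hubs $1$ and $2$. By Proposition~\ref{prop:two-no} the hubs do not form a clique, so we may assume that $1$ misses $2$.

\emph{Step 1: the Routh--Hurwitz inequalities.}
Write $P(z)=1+P_1z+\cdots+P_4z^4$, and put $s=1-P_1$. Take $\mu_1,\ldots,\mu_4$ as in Lemma~\ref{lem:poly}(a), and let $E_j$ be the $j$th elementary symmetric function of the four numbers $\mu_l+\frac14$. Expanding gives
\begin{equation}\label{eq:E}
E_1=s,\qquad E_2=P_2+\frac34s-\frac38,\qquad E_3=\frac12E_2-P_3-\frac3{16}s+\frac1{16}.
\end{equation}
The four numbers have positive real part. The Routh--Hurwitz conditions for a quartic \cite{Gant} therefore give
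\begin{equation}\label{eq:RH}
s>0,\qquad E_2>0,\qquad sE_2>E_3 .
\end{equation}

Let $t$ be the number of unordered pairs of nodes that miss each other, so that $\chi(z)=1-tz^2+O(z^3)$. By \eqref{eq:P}, $P_1=w_1$ and $P_2=w_2-t$. In particular $s<1$. Let $\Delta\geq1$ be the largest value of $d_j$ over the nodes $j$ that are missed by some node. Then $w_2\leq\Delta w_1$, and so
\begin{equation}\label{eq:P2}
P_2\leq\Delta(1-s)-t .
\end{equation}
If $\Delta\leq t$, this gives $E_2\leq-(t-\frac34)s-\frac38<0$, contrary to \eqref{eq:RH}. Hence
\begin{equation}\label{eq:Delta}
\Delta>t .
\end{equation}

\emph{Step 2: the possible missing edges.}
By Lemma~\ref{lem:basic}(b), no node of type $\emptyset$ is missed. Let hub $h$ miss $a_h$, $b_h$, and $c_h$ nodes of types $\{1\}$, $\{2\}$, and $\{1,2\}$ respectively. A node of the clique that is missed has $d_j\leq2$, with equality only if $c_1+c_2\geq1$.

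First, $b_1=0$. For if hub $1$ missed a node $j$ of type $\{2\}$, we would have
\[
1=\eta y_j+y_2<y_j+y_2\leq(Ny)_1<1 .
\]

Second, hub $2$ does not miss hub $1$. Otherwise $a_2=0$ by the same argument, and
\[
d_1=1+a_1+c_1,\qquad d_2=1+b_2+c_2,\qquad t=1+a_1+c_1+b_2+c_2 .
\]
This gives $\Delta\leq t$, contrary to \eqref{eq:Delta}.

Third, $b_2=0$. Suppose instead that hub $2$ misses a node $j$ of type $\{2\}$. If $a_1+a_2\geq1$, take a node $i$ of type $\{1\}$. All nodes of that type have the same value $y_i$, so the equation at hub $1$ gives $\eta y_j=1-y_2\geq\eta y_1+a_1y_i$. The equation at hub $2$ then gives the contradiction
\[
1>y_j+a_2y_i\geq y_1+(a_1/\eta+a_2)y_i>y_1+\eta y_i=1 .
\]
So $a_1=a_2=0$. But then $d_1=1+c_1$, $d_2=b_2+c_2$, and $t=c_1+b_2+c_2$ with $b_2\geq1$. Once more $\Delta\leq t$, contrary to \eqref{eq:Delta}.

\emph{Step 3: the cubic coefficient.}
Put $u=a_1+c_1$ and $d=a_2+c_2$. By Step~2, $d_1=u+1$, $d_2=d$, and $t=u+c_2$. Since hub $2$ is missed, $d\geq1$. Eliminating the clique from $I-zN$ leaves the Schur complement
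\[
S(z)=\begin{pmatrix}1-uz^2&-z-c_1z^2\\-dz^2&1-c_2z^2\end{pmatrix},
\qquad\text{with}\quad
\chi=\det S,\quad
S\begin{pmatrix}p_1\\p_2\end{pmatrix}=\chi\begin{pmatrix}1+uz\\1+dz\end{pmatrix}.
\]
Therefore
\begin{align*}
\chi&=1-tz^2-dz^3+(uc_2-dc_1)z^4,\\
p_1&=1+(u+1)z+(d+c_1-c_2)z^2+(dc_1-uc_2)z^3,\\
p_2&=1+dz+(d-u)z^2 .
\end{align*}
By \eqref{eq:P}, a node $i$ of type $T$ has $p_i=\chi+z\sum_{h\in T}p_h$. The coefficients of $z^3$ are as follows.
\[
\begin{array}{c|cccccc}
i&\text{hub }1&\text{hub }2&\text{type }\emptyset&\text{type }\{1\}&\text{type }\{2\}&\text{type }\{1,2\}\\\hline
d_i&u+1&d&0&1&1&2\\
{[z^3]}\,p_i&dc_1-uc_2&0&-d&c_1-c_2&-u&d-a_1-c_2
\end{array}
\]
If there is a node $i$ of type $\{1\}$, then $c_1\leq c_2$. Indeed, $p_i=1+z+(1-c_2)z^2+(c_1-c_2)z^3$, so $c_1>c_2$ would give
\[
p_i(-1/\eta)\leq1-\eta^{-1}+\eta^{-2}-\eta^{-3}<0,
\]
contrary to Lemma~\ref{lem:poly}(c). The table now shows that $[z^3]\,p_i\leq d(d_i-1)$ for every node $i$. Averaging with the weights $\pi_i$ gives
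\begin{equation}\label{eq:P3}
P_3\leq d(w_1-1)=-sd .
\end{equation}

\emph{Step 4: the contradiction.}
By \eqref{eq:E}, \eqref{eq:RH}, and \eqref{eq:P3},
\begin{equation}\label{eq:last}
\Big(s-\frac12\Big)E_2>sd-\frac3{16}s+\frac1{16}.
\end{equation}
The right side is positive, so $s>1/2$. Since $\Delta\leq\max\{u+1,d,2\}\leq t+2d$, inequality \eqref{eq:P2} gives $P_2\leq d$, and so $E_2\leq d+\frac38$. The left side of \eqref{eq:last} is thus at most
\[
sd-\frac d2+\frac3{16}\leq sd-\frac5{16}.
\]
But the right side is at least $sd-\frac18$, a contradiction.
\end{proof}

\section{Three or more hubs and proof of Theorem~\ref{thm:main}}\label{sec:three}

With three hubs and one missing edge among them, the diagonal entries in (S) can all be made as small as we like. Further hubs contribute entries that tend to zero. We leave some freedom in how they are attached, for use in Section~\ref{sec:nested}.

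\begin{proposition}\label{prop:three}
For every $\eta\in(0,1/2)$ and every $k\geq3$, there is a good design on $k$ hubs with $A=e_1e_2\T$.
\end{proposition}

\begin{proof}
Let $\beta=\eta/2$ and $\nu=\beta e_3$, and take
\[
T_1=\{1\},\qquad T_3=\{3\},\qquad T_j=\{3,j\}\quad(j\neq1,3).
\]
In the notation of \eqref{eq:design},
\[
\alpha=\beta e_3,\qquad y^0=e_1+e_3,\qquad b=\one-\eta(e_1+e_3),\qquad Fx=\beta x_3\one-x_2e_1,
\]
\[
(Lx)_1=x_1-\beta x_3,\qquad(Lx)_3=(1-\beta)x_3,\qquad(Lx)_j=x_j+(1-\beta)x_3\quad(j\neq1,3).
\]
Let $H$ be the span of $e_4,\ldots,e_k$, which is zero if $k=3$. On $H$, the matrix $L$ is the identity and $F$ vanishes.

\emph{The basis.} With $c=1/(1-\beta+\beta\eta)$, set
\[
g_1=(\tfrac\beta2,\beta,1,0,\ldots,0)\T,\quad
g_2=-(\beta,\beta,1,0,\ldots,0)\T,\quad
g_3=(-\beta,1-\beta,-1,c,\ldots,c)\T .
\]
For $j\geq4$, let $g_j\in H$ be any vector whose first nonzero entry is in position $j$ and is negative, for example $-e_j$. The first nonzero entries of $Lg_1$, $Lg_2$, $Lg_3$ are $-\beta/2$, $-1$, $-(1-\beta)$, in positions $1$, $2$, $3$ respectively. So condition (1) of Lemma~\ref{lem:scales} holds.

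The first three coordinates of a vector $x$ in the basis $g_1,\ldots,g_k$ are
\[
\phi_1(x)=2x_3-\frac{2x_1}\beta,\qquad
\phi_2(x)=(1+\beta)x_3-x_2-\frac{2x_1}\beta,\qquad
\phi_3(x)=x_2-\beta x_3,
\]
as one checks by evaluating these on the basis. Since
\[
Fg_1=-Fg_2=\beta(\one-e_1),\qquad Fg_3=-\beta\one-(1-\beta)e_1,
\]
the diagonal of $\Gamma^{-1}F\Gamma$ is
\[
(2\beta,\ -\beta^2,\ -\beta+\beta^2,\ 0,\ldots,0).
\]
Every entry is at most $2\beta=\eta$, so condition (3) holds.

\emph{The columns.} Set
\[
v_1=g_1,\qquad v_2=2g_1+g_2=(0,\beta,1,0,\ldots,0)\T,\qquad v_3=b-\tfrac18(v_1+v_2).
\]
The vector $v_3$ is strictly positive, and its entries after the third all equal $1$. Also $\phi_3(v_3)=\phi_3(b)=1/c$. The vector $v_3-\sum_{j\leq3}\phi_j(v_3)g_j$ lies in $H$, and its entries after the third equal $1-c/c=0$. So $v_3$ is a combination of $g_1,g_2,g_3$ with the positive coefficient $1/c$ on $g_3$.

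For $j\geq4$ let $v_j=v_3+u_j$. Here $u_j$ is any combination of $g_4,\ldots,g_j$ with a positive coefficient on $g_j$ and with all entries at least $-1$, for example $u_j=g_j=-e_j$. Then every $v_j$ is nonnegative, and condition (2) holds.

\emph{The scales.} For $t>1$ put
\[
\xi_1=t/8,\qquad\xi_2=t^2/8,\qquad\xi_3=t^3,
\]
and choose any $\xi_j\in(0,t^3)$ for $j\geq4$. Let $V_t$ have $j$th column $t^{-j}v_j$ for $j\neq3$, and third column
\[
t^{-3}\Big(v_3-\sum_{j\geq4}t^{-j}\xi_jv_j\Big)=t^{-3}\big(v_3+O(1/t)\big).
\]
For large $t$, this matrix is nonnegative and satisfies (S) by Lemma~\ref{lem:scales}. Finally,
\[
V_t\xi=\tfrac18(v_1+v_2)+v_3=b,
\]
and $(R^{-1}\xi)_h=\xi_h-\xi_3<0$ for $h\neq1,3$. So (P) holds.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
For $k\geq3$, a stable motif of deficiency $k$ exists by Propositions~\ref{prop:three} and~\ref{prop:realize}. For $k=2$, one exists when $\delta<3\varepsilon$ by Theorem~\ref{thm:two}, and none exists when $\delta\geq3\varepsilon$ by Proposition~\ref{prop:def2}. The case $k=1$ is excluded by Proposition~\ref{prop:two-no}.
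\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:conj}}]
Every induced subgraph of $G$ has deficiency at most two, so by Theorem~\ref{thm:main} every stable motif in $G$ is a clique. A clique has $N=0$ and is a stable motif with $y=\one/\eta$. By Lemma~\ref{lem:basic}(c), it supports a stable fixed point exactly when every outside node misses one of its nodes.
\end{proof}

\section{Nested supports and proof of Theorem~\ref{thm:nested}}\label{sec:nested}

When $\delta\geq3\varepsilon$, the smaller of the two supports cannot be a clique. We use a motif with three hubs instead, placed inside a motif with five hubs.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:nested}}]
In the proof of Proposition~\ref{prop:three}, take $k=5$ and
\[
g_4=-\tfrac12e_4-e_5,\qquad g_5=-\tfrac12e_5,\qquad u_4=g_4,\qquad u_5=g_5-g_4=\tfrac12(e_4+e_5),
\]
with $\xi_4=t^3-1$ and $\xi_5=t^3/2$. For large $t$ this is a good design. The sum of the last three columns of $V_t$ is
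\[
t^{-3}\big(v_3+t^{-4}v_4+\tfrac12t^{-2}v_5\big)=\mu(v_3+u),
\]
where
\[
\mu=t^{-3}\big(1+t^{-4}+\tfrac12t^{-2}\big),\qquad
u=\frac{t^{-4}u_4+\frac12t^{-2}u_5}{t^3\mu}\in H .
\]
For large $t$, the last two entries of $u$ are positive.

Build a graph from this design. Let $\sigma$ be its node set, and let $\tau$ consist of all nodes except hubs $4$ and $5$. In the subgraph on $\tau$, the groups $K_3,K_4,K_5$ merge into one group of type $\{3\}$. This subgraph comes from a design on three hubs, with $A$, the sets $T_j$, and $\nu$ as in Proposition~\ref{prop:three}. The columns of its matrix are $t^{-1}v_1$, $t^{-2}v_2$, and $\mu v_3$, restricted to the first three coordinates. For large $t$, it satisfies (S) by Lemma~\ref{lem:scales}, and it satisfies (P) with the vector $(t/8,\ t^2/8,\ 1/\mu)\T$.

Fix such a $t$. Applying Proposition~\ref{prop:realize} to both designs shows that $\sigma$ and $\tau$ are stable motifs when $m$, and then $\ell$, is large. The vector $y$ for $\tau$ equals $(1/\mu+o(1))/m$ on the merged group. So for $h\in\{4,5\}$,
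\[
\sum_{j\in\tau}N_{hj}y_j\ \geq\ e_h\T(v_3+u)+o(1)=1+e_h\T u+o(1),
\]
which exceeds $1$ for large $m$. By Lemma~\ref{lem:basic}(c), $\tau$ supports a stable fixed point. So does $\sigma$, as there are no nodes outside it. This proves the first statement.

If $\delta<3\varepsilon$, then Propositions~\ref{prop:two-yes} and~\ref{prop:realize} with $k=2$ give a stable motif that consists of a target-free clique and two hubs. So $\tau$ can be taken to be a clique. Conversely, suppose that $\tau\subset\sigma$ both support stable fixed points, that $\tau$ is a clique, and that $|\sigma\setminus\tau|=2$. Then $\tau$ is target-free, so $\sigma$ is not a clique and has deficiency one or two. Theorem~\ref{thm:main} gives $\delta<3\varepsilon$.
\end{proof}

\end{document}
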